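\documentclass{article}
\usepackage{fullpage,parskip,booktabs,enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax-Optimal Projection-Free Contextual Recommendation\\ with Bounded Payoffs and Suboptimal Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
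In contextual recommendation, a learner proposes an action and then sees the action taken by a user with a hidden linear utility.
Sakaue (2026) bounded the regret in any Hilbert space in terms of the payoff range $B$, the user's cumulative suboptimality $\Delta$, and a log-determinant that grows with the horizon $T$.
The best later bounds in $\R^d$ do not grow with $T$, but they scale with the diameter $X$ of the action sets instead of $B$.
We determine the minimax regret in the original setting up to constant factors, jointly in $B$, $\Delta$, $T$, and the geometry of the actions.
In $\R^d$ with $d\ge2$, it is
$\Theta(\min\{BT,\,X\sqrt T,\,\rho+\sqrt{\rho\Delta}\})$, where $\rho=Bd\log(1+X/(B\sqrt d))$.
In a Hilbert space, the log-determinant gives way to a smaller quantity, computed from the pivots of the Gram matrix, and the regularization parameter is optimized in hindsight.
One deterministic projection-free algorithm attains all these rates with one linear optimization per round.
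Its only input is $B$, and we show that learners of its kind need this input.
\end{abstract}

\section{Introduction}
People reveal their preferences mostly through their choices, and some of those choices are mistakes.
\emph{Contextual recommendation}, also called \emph{online inverse linear optimization}, asks how quickly a learner can match the quality of such choices without ever seeing a reward \cite{BPS,BFL,GGK,STBO}.

The actions lie in a real Hilbert space $\VV$, and the user has a hidden vector $u$ with $\|u\|\le1$.
In round $t$, the learner recommends $\hat x_t$ from a set $\X_t$ and then sees the user's choice $x_t\in\X_t$.
The regret is $R_T(u)=\sum_{t=1}^T\ip{u}{x_t-\hat x_t}$.
Suppose that utilities within each $\X_t$ differ by at most $B$, and let $K_T$ be the Gram matrix of the \emph{residuals} $g_t=\hat x_t-x_t$.
For an optimal user, the main theorem of Sakaue \cite[Theorem~1]{Sa} shows that the projection-free algorithm CoRectron with parameter $\lambda$ satisfies
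\begin{equation}\label{eq:old}
R_T(u)\le BH_T(\lambda)+\sqrt{\lambda H_T(\lambda)},
\qquad H_T(\lambda)\coloneqq\log\det(\Id_T+\lambda^{-1}K_T).
\end{equation}
If the user's total suboptimality is $\Delta$, the bound increases by $\sqrt{2B\Delta H_T(\lambda)}$ \cite[Theorem~2]{Sa}.

In $\R^d$ with action sets of diameter $X$, this has since been improved to $O(X\sqrt d)$ for an optimal user \cite{Sb,Gupta,Zhou}, and to $O(X\sqrt d+d^{1/4}\sqrt{X\Delta})$ in general \cite{Sc}.
These bounds do not supersede \eqref{eq:old}.
They are vacuous in infinite dimensions.
They also gain nothing when $B\ll X$, that is, when the available actions look very different but are almost equally good.
This leaves the following question: \emph{what is the optimal regret as a function of the payoff range, the suboptimality, the horizon, and the geometry, and can one algorithm attain it?}

\begin{table}[t]
\centering
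\caption{Regret in $\R^d$ with $\|u\|\le1$, diameter $X$, and payoff range $B\le X$. Each bound has the form $O(\rho+\sqrt{\rho\Delta})$. The last value of $\rho$ is at most $X\sqrt d$, and it is at most the first value when $T\ge\sqrt d$.}
\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Method & $\rho$\\
\midrule
CoRectron \cite{Sa} & $Bd\log(2+TX/(Bd))$\\
Revocable metrics \cite{Gupta,Zhou} (for $\Delta=0$) & $X\sqrt d$\\
Mixture of revocable metrics \cite{Sc} & $X\sqrt d$\\
This paper, with a matching lower bound & $Bd\log(1+X/(B\sqrt d))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
\begin{enumerate}[leftmargin=*]
\item \textbf{A sharper main bound.}
Let $p_1^2\ge p_2^2\ge\cdots$ be the pivots of the greedy Cholesky factorization of $K_T$.
Up to a universal factor and an additive $B$, Theorem~\ref{thm:main} gives \eqref{eq:old} for all $\lambda$ at once, with $H_T(\lambda)$ replaced by
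\[
J_T(\lambda)\coloneqq\sum\nolimits_k\log(1+p_k^2/\lambda)\le H_T(\lambda).
\]
Unlike $H_T$, the quantity $J_T$ does not grow when residuals repeat.
\item \textbf{Optimal robustness.}
The same theorem gives an explicit rate for every $\Delta$ and $T$.
Theorem~\ref{thm:lower} matches this rate on every symmetric convex class of action differences that is not nearly a segment.
The lower bound allows randomized learners that know all parameters and may recommend any feasible action.
\item \textbf{Contextual models.}
We obtain the minimax regret in the non-contextual and linear contextual models (Table~\ref{tab}), and for Mat\'ern kernels (Corollary~\ref{cor}).
For example, with $X=1$, $B=d^{-2}$, $\Delta=0$, and an unbounded horizon, the earlier bounds in Table~\ref{tab} give $O(\sqrt d)$, whereas the minimax regret is $\Theta(d^{-1}\log d)$.
\item \textbf{A single input.}
The algorithm is not given $\Delta$, $T$, $X$, the dimension, or the smoothness of a kernel.
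It is given $B$, and Proposition~\ref{prop:B} shows that this is necessary for deterministic learners that fix their utility estimate before seeing $\X_t$.
\end{enumerate}

\textbf{Our core idea: learning a norm from the payoff range.\;}
Every residual supplies a constraint $|\ip{u}{g_t}|\le B$, which holds however badly the user chooses.
We store the few residuals that are long in the current norm and use them to change that norm.
All other residuals are short.
They are passed to several perceptron-type learners, called layers, each of which tunes its own regularization.

\textbf{Regret analysis.\;}
One counting lemma, based on Hadamard's inequality in the greedy basis, bounds both the number of stored residuals and the regularization that each layer reaches.
The lower bound uses the same basis and hides the base-4 digits of each coordinate of $u$ one at a time.

\textbf{Organization.\;}
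Section~\ref{sec:setup} defines the problem and the rate.
Section~\ref{sec:method} gives the algorithm and its analysis, and Section~\ref{sec:lower} gives the lower bounds.
Sections~\ref{sec:models} and~\ref{sec:impl} treat contextual models and computation.

\subsection{Related work}
B\"armann et al.\ \cite{BPS} obtained $O(\sqrt T)$ regret, and logarithmic bounds followed \cite{BFL,GGK,STBO}.
From Sakaue \cite{Sa} we take the Hilbert-space formulation, the use of unnormalized predictions to avoid projections, and the Cauchy--Schwarz step that turns a potential bound into a regret bound.
A horizon-free $O(d)$ bound, based on multiscale covers and requiring exponential time, appeared in a preprint that was later withdrawn \cite{Dew}.
Cai et al.\ \cite{Cai} obtained $O(d)$ efficiently.
Sakaue \cite{Sb} reached $O(\sqrt d)$, Gupta et al.\ \cite{Gupta} did so in deterministic polynomial time, and Zhou \cite{Zhou} reduced the work to $O(d^2)$ per round.

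The closest works are \cite{Gupta} and \cite{Sc}.
Our layer is a dual, homogeneous form of the revocable metric of Gupta et al., and the idea of charging only the updates that are never revoked is theirs.
Sakaue \cite{Sc} extended revocation to arbitrary feedback and adapted to $\Delta$ by mixing $O(\log t)$ learners, rescaling their inputs to cancel the mixing error.
We follow that plan.
His theorem covers general utility domains in $\R^d$, which ours does not, and comes with lower bounds for online convex optimization.
It requires known bounds on the gradients and on a width of the domain.
What we add is the norm learned from $B$, the self-tuned layers, the analysis by pivots, and the matching lower bound for recommendation.

Our test for storing a residual resembles the dictionary rule of kernel recursive least squares \cite{EMM}.
Counting such residuals by determinants is familiar from work on the eluder dimension \cite{HKLL}.
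Our lower bound combines the hidden-sign construction \cite{SJ,STBO}, binary search on coordinates (also used in \cite{Zhou}), and the quadratic potential of balancing games \cite{Spencer}.

\section{Problem setting and background}\label{sec:setup}
Each $\X_t\subseteq\VV$ is nonempty and weakly compact.
Our learner computes $\hat w_t\in\VV$ and recommends any $\hat x_t\in\argmax_{x\in\X_t}\ip{\hat w_t}{x}$.
It then observes an arbitrary $x_t\in\X_t$.
Hence the residual $g_t=\hat x_t-x_t$ satisfies the sign condition
\begin{equation}\label{eq:sign}
\ip{\hat w_t}{g_t}\ge0.
\end{equation}
We use the normalization of \cite[Corollary~1]{Sa} throughout.

\begin{assumption}\label{ass}
We have $\|u\|\le1$, and a known $B>0$ satisfies $\ip{u}{x-x'}\le B$ for all $t$ and $x,x'\in\X_t$.
\end{assumption}

Write $r_t=-\ip{u}{g_t}$ and define
\[
R_T(u)=\sum_{t=1}^Tr_t,\qquad
L_T=\sum_{t=1}^T|r_t|,\qquad
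\Delta_T(u)=\sum_{t=1}^T\max_{x\in\X_t}\ip{u}{x-x_t}.
\]
The negative part of $r_t$ is at most the $t$-th term of $\Delta_T(u)$.
Therefore
\begin{equation}\label{eq:L}
L_T\le R_T(u)+2\Delta_T(u)\qquad\text{and}\qquad L_T\le BT.
\end{equation}
We write $a\otimes a$ for the operator $v\mapsto\ip{a}{v}a$, and $\|v\|_A^2=\ip{v}{Av}$.
Logarithms are natural, and $\sgn0=0$.
The symbols $\lesssim$ and $\asymp$ hide universal constants unless we say otherwise.

\textbf{Pivots.\;}
Given finitely many vectors, select $f_1,f_2,\dots$ among them greedily: $f_k$ is one that lies farthest from $\operatorname{span}(f_1,\dots,f_{k-1})$, and $p_k$ is that distance.
Stop when all vectors lie in the span.
We call $p=(p_1\ge p_2\ge\cdots)$ a \emph{pivot sequence}.
If $e_1,e_2,\dots$ is the Gram--Schmidt basis of the $f_k$, each of the given vectors $g$ satisfies
\begin{equation}\label{eq:greedy}
\sum\nolimits_{i\ge k}\ip{g}{e_i}^2\le p_k^2\qquad\text{for all }k.
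\end{equation}

\textbf{The rate.\;}
Let $\ell_1\ge\ell_2\ge\cdots$ list the numbers $4^{-j}p_k$, for all $k$ and all integers $j\ge0$, with multiplicity.
(If $p$ is empty, set $\ell_i=0$.)
Informally, $4^{-j}p_k$ measures how much the $j$-th digit of the $k$-th coordinate of $u$ can affect a payoff.
Let $D(\tau)=|\{i:\ell_i^2\ge\tau\}|$.
For $n\ge1$, let $\rho_n$ be the unique positive solution of
\begin{equation}\label{eq:rho}
\rho_n=B+\sum_{i=1}^n\min\{B,\ \ell_i^2/\rho_n\},
\end{equation}
and define
\begin{equation}\label{eq:rate}
\RR_T(p,\Delta)\coloneqq\max_{1\le n\le T}\ \rho_n\sqrt{\min\Bigl\{\frac Tn,\ 1+\frac{\Delta}{\rho_n}\Bigr\}}.
\end{equation}
Here $\rho_n$ is the cost of learning $n$ digits from an optimal user.
A suboptimal user can spend $N$ rounds on each digit and multiply this cost by $\sqrt N$.
The minimum in \eqref{eq:rate} is the largest $N$ that the horizon and the suboptimality allow.
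Appendix~\ref{app:rho} proves the following elementary facts.

\begin{lemma}\label{lem:rho}
\begin{enumerate}[label=(\alph*),nosep,leftmargin=*]
\item We have $B\le\rho_n\le\rho_{n+1}\le2\rho_n$. Enlarging or adding pivots does not decrease $\rho_n$, and multiplying $p$ by $c\ge1$ multiplies $\rho_n$ by at most $c$.
\item For $1\le k\le n$, we have $\rho_n\ge\min\{Bk,\sqrt k\,\ell_k\}$. For $0\le k\le n$, we have $\rho_n\le B(k+1)+(\sum_{k<i\le n}\ell_i^2)^{1/2}$.
\item If $p$ is a pivot sequence of $g_1,\dots,g_T$, then for all $\lambda>0$ and $n\ge1$,
\[
J_T(\lambda)\le H_T(\lambda)\qquad\text{and}\qquad
\rho_n\le B+2BJ_T(\lambda)+\sqrt{2\lambda J_T(\lambda)}.
\]
\end{enumerate}
\end{lemma}

\section{The layered perceptron}\label{sec:method}
We first describe one layer, then the rule that mixes the layers, and then the full algorithm.

\subsection{Algorithm description}
\textbf{One layer.\;}
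A layer has a rate $\eta>0$ and a metric $A$, which is a positive multiple of $\Id$ plus a positive semidefinite operator of finite rank.
It keeps a list of inputs $a_i\in\VV$, with prices $s_i>0$ and coefficients $\alpha_i\in[-1,1]$.
Index $i$ is \emph{free} if $|\alpha_i|<1$, and $I$ is the set of free indices.
Define
\begin{align*}
v&=\sum_i(1+\eta\alpha_i)a_i, &
w&=-A^{-1}v, &
F&=\|v\|_{A^{-1}}^2-\sum_is_i(1-\alpha_i^2),\\
\Gamma&=\sum_{i\in I}s_i, &
M&=A+\eta^2\sum_{i\in I}\frac{a_i\otimes a_i}{s_i}.
\end{align*}
The vector $w$ is the layer's prediction.
The potential $F$ is a strictly convex quadratic in $\alpha$, and
\begin{equation}\label{eq:FG}
0\le\|v\|_{A^{-1}}^2\le F+\Gamma.
\end{equation}
The layer is \emph{settled} if $\alpha$ minimizes $F$ over the free coordinates, with the others held fixed.
It has two operations.

\begin{itemize}[leftmargin=*]
\item \textsc{Settle}.
Let $\alpha^\ast$ be the unconstrained minimizer of $F$ over the free coordinates.
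Move $\alpha$ straight towards $\alpha^\ast$ until it arrives or a free coordinate reaches $\pm1$.
If it has not arrived, repeat with the smaller free set.
\item \textsc{Feed}$(a)$, for $a\ne0$.
Add the fixed summand $a$ to $v$ and call \textsc{Settle}.
Compute $s=\ip{a}{M^{-1}a}$ with the resulting free set.
Turn the summand into a list entry with input $a$, price $s$, and coefficient $0$.
Call \textsc{Settle} again.
\end{itemize}
\textsc{Settle} terminates in a settled state and increases neither $F$ nor $\Gamma$.
An index that leaves $I$ never returns.

\textbf{Mixing.\;}
Let $\eta_j=2^{-j-6}$ for $j\ge0$.
Given scores $Y=(Y_j)_{j\ge0}$ with finitely many nonzero entries, set $U_j=0$ for all large $j$ and define, backwards in $j$,
\begin{equation}\label{eq:mix}
U_j=\frac1{\eta_j}\log\frac{e^{\eta_jY_j}+e^{\eta_jU_{j+1}}}{2},\qquad
q_j=\frac{e^{\eta_jU_{j+1}}}{e^{\eta_jY_j}+e^{\eta_jU_{j+1}}},\qquad
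\pi_j=(1-q_j)\prod_{k<j}q_k.
\end{equation}

\textbf{The full algorithm.\;}
Algorithm~\ref{alg} keeps a set $S$ of stored rounds, a capacity $m$, and a budget $h_j$ for each open layer $j$.
Let
\[
W(h)=B^2h\,\Id+\sum_{s\in S}g_s\otimes g_s.
\]
Layer $j$ has rate $\eta_j$ and always uses the current metric $A_j=\eta_j^{-2}W(h_j)$.
Its quantities carry the subscript $j$, and its score is
\begin{equation}\label{eq:score}
Y_j=\frac1{8\eta_j}\Bigl(\frac{F_j}{\sqrt{h_j}}-\sqrt{h_j}+1\Bigr).
\end{equation}
A layer that is not yet open has score $0$.

\begin{algorithm}[t]
\caption{Layered perceptron}\label{alg}
\begin{algorithmic}[1]
\Require Payoff range $B>0$
\State $S\gets\emptyset$ and $m\gets1$
\For{$t=1,2,\dots$}
\State If $t=2^j$ for an integer $j\ge0$, open layer $j$ with an empty list and $h_j\gets m$
\State Compute $\pi$ by \eqref{eq:mix} and \eqref{eq:score}, and set $\hat w_t\gets\sum_{j\text{ open}}\pi_jw_j/(\eta_j\sqrt{h_j})$
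\State Recommend $\hat x_t\in\argmax_{x\in\X_t}\ip{\hat w_t}{x}$, observe $x_t$, and set $g_t\gets\hat x_t-x_t$
\If{$\ip{g_t}{W(m)^{-1}g_t}>1$}
\State Add $t$ to $S$, and double $m$ if now $|S|=m$
\ElsIf{$g_t\ne0$}
\State In every open layer $j$, call \textsc{Feed}$\bigl((1+16\eta_j\sgn\ip{w_j}{g_t})\,g_t\bigr)$
\EndIf
\State In every open layer $j$, double $h_j$ if $\max\{m,\Gamma_j\}>h_j$; in either case, call \textsc{Settle}
\EndFor
\end{algorithmic}
\end{algorithm}

At every prediction and at the end of every round, each open layer is settled, and
\begin{equation}\label{eq:inv}
|S|<m\le h_j\qquad\text{and}\qquad\Gamma_j\le h_j.
\end{equation}
Indeed, $h_j\ge m$ implies that a residual fed to layer $j$, and the price it receives, satisfy
\begin{equation}\label{eq:short}
\|g_t\|_{A_j^{-1}}\le\eta_j\qquad\text{and}\qquad s\le4\eta_j^2\le1/4.
\end{equation}
So one doubling of $h_j$ always restores \eqref{eq:inv}.

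\subsection{Main regret bound}
\begin{theorem}[Main regret bound]\label{thm:main}
Under Assumption~\ref{ass}, for every $T$ and every pivot sequence $p$ of its residuals $g_1,\dots,g_T$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R_T(u)\lesssim\RR_T\bigl(p,\Delta_T(u)\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:main2}
R_T(u)\lesssim Q+\sqrt{Q\,\Delta_T(u)},
\qquad\text{where}\qquad
Q=B+\inf_{\lambda>0}\Bigl(BJ_T(\lambda)+\sqrt{\lambda J_T(\lambda)}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Take $m$ and $h_j$ at the end of round $T$.
Put $\Delta=\Delta_T(u)$ and $n_0=\lceil m/120\rceil$.
Since $m\le2T$, we have $n_0\le T$.
We use two results proved below.
For every open layer $j$, the \emph{layer inequality} states that
\begin{equation}\tag{LI}\label{LI}
R_T(u)\le18\eta_jL_T+6Bh_j/\eta_j,
\end{equation}
and the \emph{budget inequalities} state that
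\begin{equation}\tag{BI}\label{BI}
Bm\le120\rho_{n_0}\qquad\text{and}\qquad
Bh_j\le3840\rho_n\quad\text{for all integers }n\ge\max\{n_0,\eta_j^2T\}.
\end{equation}
Given $\eta\in(0,1]$, choose $j$ with $\eta/128<\eta_j\le\eta/64$.
If layer $j$ is not open, then $R_T(u)\le BT\le B/\eta_j$.
Otherwise, \eqref{LI} and \eqref{BI} apply.
In both cases, for a universal constant $C$,
\begin{equation}\label{eq:template}
R_T(u)\le\frac\eta2L_T+\frac{C\rho_n}{\eta}\qquad\text{for all integers }n\ge\max\{n_0,\eta^2T\}.
\end{equation}
Let $n$ be the least integer in $[n_0,T]$ with $T/n\le1+\Delta/\rho_n$; the integer $T$ has this property.

If $n=n_0$, take $\eta=\sqrt{n/T}$.
Using $L_T\le BT$ and $Bn_0\le120\rho_{n_0}$, we get
\[
R_T(u)\lesssim B\sqrt{nT}+\rho_n\sqrt{T/n}\lesssim\rho_n\sqrt{T/n}\le\RR_T(p,\Delta).
\]
If $n>n_0$, take $\eta=(1+\Delta/\rho_n)^{-1/2}$, so that $\eta^2T\le n$ and $\eta^2\Delta\le\rho_n$.
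By \eqref{eq:L}, \eqref{eq:template}, and $\rho_n\le2\rho_{n-1}$,
\[
R_T(u)\le2\eta\Delta+2C\rho_n/\eta\lesssim\sqrt{\rho_n(\rho_n+\Delta)}\le2\sqrt{\rho_{n-1}(\rho_{n-1}+\Delta)}.
\]
By the minimality of $n$, the last square root is the term of \eqref{eq:rate} with index $n-1$.
This proves \eqref{eq:main}.
Finally, $\RR_T(p,\Delta)\le\rho_T+\sqrt{\rho_T\Delta}$, and $\rho_T\le2Q$ by Lemma~\ref{lem:rho}(c).
This gives \eqref{eq:main2}.
\end{proof}

\subsubsection{Layer inequality}
The first lemma shows that the potential of a layer changes with no second-order cost.
It is the counterpart of the one-move and lifetime lemmas of \cite{Gupta}.

\begin{lemma}\label{lem:feed}
If a layer is settled and predicts $w$, then \textsc{Feed}$(a)$ changes $F$ by at most $-2\ip{w}{a}$.
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$, let $F_\theta$ be $F$ with $v+\theta a$ in place of $v$.
The first call of \textsc{Settle} works with $F_1$.
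For a fixed free set and fixed values of the other coordinates, the minimizer of $F_\theta$ is affine in $\theta$.
So if a pass starts at the minimizer of $F_{\theta_0}$, it runs through the minimizers of $F_\theta$ as $\theta$ increases from $\theta_0$.
When some coordinates stop being free, the current point still minimizes $F_\theta$ over the rest.
The first pass starts at the minimizer of $F_0$.
Hence the whole call follows a continuous, piecewise affine path $\alpha(\theta)$, $0\le\theta\le1$, on which $F_\theta$ is minimized over the current free set.

Let $w(\theta)=-A^{-1}(v+\theta a)$ along this path.
The optimality conditions are $s_i\alpha_i=\eta\ip{a_i}{w(\theta)}$ for free $i$.
Differentiating on each piece gives
\[
-Aw'(\theta)=a+\eta^2\sum_{i\in I}\frac{\ip{a_i}{w'(\theta)}}{s_i}a_i,
\qquad\text{that is,}\qquad w'(\theta)=-M^{-1}a.
\]
The free set only shrinks, so $\ip{a}{M^{-1}a}$ never exceeds its final value $s$.
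By the optimality conditions,
\[
\frac{d}{d\theta}F_\theta(\alpha(\theta))=-2\ip{w(\theta)}{a}\le-2\ip{w}{a}+2\theta s.
\]
Integrating, the change so far is at most $-2\ip{w}{a}+s$.
Creating the new entry lowers $F$ by exactly $s$, and the second call of \textsc{Settle} does not raise it.
\end{proof}

The next lemma shows that a first-order slack in each score pays for the mixing.

\begin{lemma}\label{lem:mix}
The function $U_0(Y)$ is nondecreasing in every score, and $Y_j\le U_0(Y)+2(\log2)/\eta_j$.
Let $z_j\in[-1,1]$ have finitely many nonzero entries and satisfy $\sum_j\pi_jz_j\le0$, where $\pi$ is computed from $Y$.
Then $U_0(Y+y)\le U_0(Y)$ for $y_j=z_j-16\eta_j|z_j|$.
\end{lemma}
\begin{proof}
Monotonicity is clear.
The bound on $Y_j$ follows from $U_k\ge\max\{Y_k,U_{k+1}\}-(\log2)/\eta_k$ and $\sum_{k\le j}1/\eta_k\le2/\eta_j$.

Let $\delta_j=U_j(Y+y)-U_j(Y)$, which is zero for large $j$.
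We have
\[
e^{\eta_j\delta_j}=(1-q_j)e^{\eta_jy_j}+q_je^{\eta_j\delta_{j+1}}.
\]
Since $|y_j|\le2|z_j|\le2$, backward induction gives $|\delta_j|\le2$.
From $1+x\le e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\delta_j\le(1-q_j)(y_j+2\eta_j|y_j|)+q_jc_j\delta_{j+1},
\qquad c_j\coloneqq1+2\eta_j\sgn\delta_{j+1}>0.
\]
Put $\chi_j=1/\prod_{k\ge j}c_k$.
Unrolling the recursion yields
\[
\chi_0\delta_0\le\sum_j\pi_j\chi_j(y_j+2\eta_j|y_j|).
\]
We have $1-4\eta_j\le\prod_{k\ge j}c_k\le e^{4\eta_j}$ and $\eta_j\le1/64$, so $|\chi_j-1|\le5\eta_j$.
Thus $\chi_j(y_j+2\eta_j|y_j|)\le y_j+8\eta_j|y_j|\le z_j$, and $\delta_0\le0$ follows.
\end{proof}

\begin{lemma}\label{lem:LI}
At every prediction and at the end of every round, each open layer has $\|v_j\|_{A_j^{-1}}^2\le16h_j$.
Consequently, \eqref{LI} holds.
\end{lemma}
\begin{proof}
We show by induction that $U_0\le0$ at these times.
This implies the first claim.
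Indeed, Lemma~\ref{lem:mix} and \eqref{eq:score} then give $F_j\le h_j+(16\log2-1)\sqrt{h_j}\le12h_j$, and we apply \eqref{eq:FG} and \eqref{eq:inv}.

Initially $U_0=0$.
Opening a layer changes its score from $0$ to $(1-\sqrt m)/(8\eta_j)\le0$.
In a round in which the layers are fed, set
\[
z_j=-\frac{\ip{w_j}{g_t}}{4\eta_j\sqrt{h_j}}
\]
for the open layers and $z_j=0$ for the others.
The induction hypothesis and \eqref{eq:short} give $|z_j|\le1$.
The sign condition \eqref{eq:sign} gives $\sum_j\pi_jz_j=-\ip{\hat w_t}{g_t}/4\le0$.
By Lemma~\ref{lem:feed}, feeding changes $Y_j$ by at most $z_j-16\eta_j|z_j|$.
By Lemma~\ref{lem:mix}, $U_0$ does not increase.

No other step raises a score.
Enlarging $A_j$ or settling can only lower $F_j$.
Replacing $h$ by $2h$ does not raise $F/\sqrt h-\sqrt h$ as long as $-F\le\sqrt2\,h$.
When a budget $h$ is doubled, we have $-F_j\le\Gamma_j\le h+1/4\le\sqrt2\,h$, so this condition holds.
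The induction is complete.

For \eqref{LI}, observe that $-\ip{u}{v_j}=\sum_tc_tr_t$, where the sum is over the rounds fed to layer $j$ and $|c_t-1|\le17\eta_j+16\eta_j^2\le18\eta_j$.
Fewer than $h_j+2^j\le h_j/(32\eta_j)$ nonzero residuals were not fed to this layer, and each contributes at most $B$ to the regret.
Assumption~\ref{ass} and \eqref{eq:inv} give $\|u\|_{A_j}^2\le2B^2h_j/\eta_j^2$.
By the Cauchy--Schwarz inequality,
\[
R_T(u)\le18\eta_jL_T+\frac{Bh_j}{32\eta_j}+\|u\|_{A_j}\|v_j\|_{A_j^{-1}}
\le18\eta_jL_T+\Bigl(\frac1{32}+4\sqrt2\Bigr)\frac{Bh_j}{\eta_j}.\qedhere
\]
\end{proof}

\subsubsection{Budget inequalities}
The following lemma takes the place of the elliptical potential lemma.
It counts the residuals that are long relative to their predecessors.

\begin{lemma}[Pivot counting]\label{lem:count}
Let each of $a_1,\dots,a_N$ be one of $g_1,\dots,g_T$ multiplied by a scalar in $[-2,2]$.
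Suppose that $\sigma>0$ and $\varepsilon\in(0,1]$ satisfy
\[
\Bigl\langle a_i,\Bigl(\Id+\frac\varepsilon\sigma\sum_{k<i}a_k\otimes a_k\Bigr)^{-1}a_i\Bigr\rangle\ge\sigma\qquad\text{for all }i.
\]
Then $\varepsilon N\le30D(\sigma/16)$.
\end{lemma}
\begin{proof}
Work in the span of the residuals, with the greedy basis $(e_k)$.
Let $b_k=\frac\varepsilon\sigma\sum_i\ip{a_i}{e_k}^2$.
The matrix determinant lemma and Hadamard's inequality give
\[
\varepsilon N\log2\le N\log(1+\varepsilon)\le\log\det\Bigl(\Id+\frac\varepsilon\sigma\sum_{i=1}^Na_i\otimes a_i\Bigr)\le\sum_k\log(1+b_k).
\]
Set $\tau=\sigma/16$ and $c_k=\min\{1,\tau/p_k^2\}^2$.
Since $c_k\le1$, we have $\log(1+b_k)\le\log(1/c_k)+c_kb_k$.
We bound the two resulting sums.

A pivot with $p_k^2\ge\tau$ contributes $1+\lfloor\log_{16}(p_k^2/\tau)\rfloor$ to $D(\tau)$.
Hence $\sum_k\log(1/c_k)\le2(\log16)D(\tau)$.
Next, \eqref{eq:greedy} shows that every residual $g$ satisfies
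\[
\sum_kc_k\ip{g}{e_k}^2=\int_\tau^\infty\frac{2\tau^2}{y^3}\sum_{k:\,p_k^2\le y}\ip{g}{e_k}^2\,dy\le\int_\tau^\infty\frac{2\tau^2}{y^2}\,dy=2\tau.
\]
Hence $\sum_kc_kb_k\le8\tau\varepsilon N/\sigma=\varepsilon N/2$.
Altogether, $(\log2-\frac12)\varepsilon N\le8(\log2)D(\tau)$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:BI}
The inequalities \eqref{BI} hold.
\end{lemma}
\begin{proof}
The first inequality is trivial if $m=1$.
Otherwise, at least $m/4$ rounds were stored while the capacity was $m/2$.
Their residuals satisfy the hypothesis of Lemma~\ref{lem:count} with $\varepsilon=1$ and $\sigma=B^2m/2$.
Thus $D(B^2m/32)\ge m/120$, and so $\ell_{n_0}^2\ge B^2m/32$.
Lemma~\ref{lem:rho}(b) now gives $\rho_{n_0}\ge Bm/120$.

For the second inequality, write $\eta=\eta_j$.
If $h_j\le m$, the first inequality suffices.
Otherwise, the last change of $h_j$ was a doubling from some value $h$, caused by $\Gamma_j>h$.
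Consider the moment just before this doubling.
Let $I'$ be the set of free indices that were created while the budget was $h$.
When the budget became $h$, we had $\Gamma_j\le h/2+1/4\le3h/4$.
Therefore $\sum_{i\in I'}s_i>h/4$.

Put $\sigma_i=B^2hs_i/\eta^2$, which is at most $4B^2h$ by \eqref{eq:short}.
When the price of $i\in I'$ was computed, every earlier member of $I'$ was free, and $A_j\succeq B^2h\eta^{-2}\Id$.
Hence
\[
\sigma_i\le\Bigl\langle a_i,\Bigl(\Id+\eta^2\sum_{k\in I',\,k<i}\frac{a_k\otimes a_k}{\sigma_k}\Bigr)^{-1}a_i\Bigr\rangle.
\]
For $\sigma\in\{2B^2h,\,B^2h,\,B^2h/2,\dots\}$, let $N_\sigma$ be the number of $i\in I'$ with $\sigma<\sigma_i\le2\sigma$.
Lemma~\ref{lem:count}, applied to these indices with $\varepsilon=\eta^2/2$, gives $\eta^2N_\sigma\le60D(\sigma/16)$.
We also have $\eta^2N_\sigma\le\eta^2T\le n$.
Together, these give $\eta^2N_\sigma\le60\,|\{i\le n:16\ell_i^2\ge\sigma\}|$.
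Summing a geometric series for each $i$, we obtain
\[
\frac{B^2h^2}{4}<\eta^2\sum_{i\in I'}\sigma_i\le\sum_\sigma2\sigma\eta^2N_\sigma\le240\sum_{i=1}^n\min\{2B^2h,\,16\ell_i^2\}.
\]
If $Bh\ge8\rho_n$, then \eqref{eq:rho} bounds the last sum by
\[
\frac{2Bh}{\rho_n}\sum_{i=1}^n\min\{B\rho_n,\ell_i^2\}\le2Bh\rho_n.
\]
So $Bh\le1920\rho_n$ in every case, and $h_j=2h$ finishes the proof.
\end{proof}

\section{Optimality under suboptimal feedback actions}\label{sec:lower}
An \emph{instance} is a vector $u$ together with a fixed sequence $(\X_t,x_t)_{t\le T}$ that satisfies Assumption~\ref{ass}.
For $\GG\subseteq\VV$, consider the instances with $\Delta_T(u)\le\Delta$ and $\X_t-\X_t\subseteq\GG$ for all $t$.
Let $V_T(\GG,B,\Delta)$ be the minimax expected regret over these instances.
Here the learner may be randomized, may know $(\GG,B,\Delta,T)$, and may choose any $\hat x_t\in\X_t$ after seeing $\X_t$.

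\begin{theorem}[Minimax regret]\label{thm:lower}
Let $\GG=-\GG$ be convex and lie in the ball of radius $X\ge B$.
Suppose that $\GG$ contains two orthogonal vectors of norm $\kappa X>0$.
Then, for all $T\ge1$ and $\Delta\ge0$,
\[
\frac{\kappa}{550}\sup_p\RR_T(p,\Delta)\ \le\ V_T(\GG,B,\Delta)\ \lesssim\ \sup_p\RR_T(p,\Delta),
\]
where $p$ ranges over the pivot sequences of finite subsets of $\GG$.
Algorithm~\ref{alg} attains the upper bound.
\end{theorem}

The condition $B\le X$ loses nothing, because payoffs cannot differ by more than $X$.
Some condition like the one on $\kappa$ is needed.
If $\GG$ is a segment, the rule $\hat w_t=-\sum_{s<t}g_s$ keeps $\|\sum_{s\le t}g_s\|\le\max_{s\le t}\|g_s\|$, so its regret is at most $B$ for every $\Delta$.

One might try to prove the lower bound by repeating a single action set with random feedback.
This fails for the reason just given: the learner controls the signs of the residuals and can make them cancel.
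Our construction instead moves a threshold in response to the learner, using a known component of $u$ as an anchor.

An \emph{anchored family} consists of a unit vector $e_0$ and vectors $f_k,o_k$, $1\le k\le K$, with the following properties.
The vectors $e_0,f_1,\dots,f_K$ are linearly independent, with Gram--Schmidt basis $e_0,e_1,\dots,e_K$.
Each $o_k$ is orthogonal to $e_1,\dots,e_K$ and satisfies $\ip{e_0}{o_k}\ge\|f_k\|$.
We call $\tilde p_k=\ip{f_k}{e_k}>0$ the \emph{heights} of the family.

\begin{lemma}\label{lem:hard}
Take an anchored family and a finite set $P$ of pairs $(k,j)$ with $1\le k\le K$ and $j\ge0$.
Let weights $\varepsilon_{kj}\in(0,B]$ satisfy $\sum_P(4^j\varepsilon_{kj}/\tilde p_k)^2\le1$, and put $E=\sum_P\varepsilon_{kj}$.
Let $N\ge1$ be an integer with $N|P|\le T$.
Then, for every learner, there is an instance with
\[
\mathbb E R_T(u)\ge E\sqrt N/128\qquad\text{and}\qquad\Delta_T(u)\le(N-1)E,
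\]
in which every action set has the form $\{0,\beta f_k+\beta'o_k\}$ with $|\beta|+|\beta'|\le1$.
\end{lemma}
\begin{proof}
Let $\omega_k=\max_{j:(k,j)\in P}4^j\varepsilon_{kj}/\tilde p_k$, with an empty maximum equal to $0$.
Then $\sum_k\omega_k^2\le1$.
For signs $\xi_{kj}\in\{\pm1\}$ to be chosen, let
\[
u=\frac12e_0+\frac12\sum_{(k,j)\in P}\xi_{kj}4^{-j}\omega_ke_k.
\]
This vector and all its partial sums have squared norm at most $\frac14+\frac14\cdot\frac{16}9<1$.
We process the pairs in lexicographic order.
Each pair gets a block of at most $N$ rounds, at the end of which its sign is fixed.
Unused rounds at the end have $\X_t=\{0\}$.

\emph{Threshold vectors.}
Consider the block of $(k,j)$.
Write $\varepsilon=\varepsilon_{kj}$ and $\mu=4^j\varepsilon/(\tilde p_k\omega_k)\in(0,1]$.
Let $u'$ be the sum of $e_0/2$ and the terms of $u$ whose signs are already fixed.
For $|b|\le1$, define
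\[
f(b)=\frac14\Bigl(\mu f_k-\frac{2\mu\ip{u'}{f_k}+\varepsilon b}{\ip{e_0}{o_k}}\,o_k\Bigr).
\]
This vector is nonzero and depends only on earlier signs.
Both $|\ip{u'}{f_k}|$ and $\varepsilon$ are at most $\|f_k\|\le\ip{e_0}{o_k}$, so $f(b)$ has the required form.
Also, $\ip{u}{o_k}=\ip{e_0}{o_k}/2$, and $f_k$ is orthogonal to $e_{k+1},\dots,e_K$.
Therefore, whatever the remaining signs are,
\begin{equation}\label{eq:thr}
\ip{u}{f(b)}=\frac\varepsilon8(\theta-b),\qquad\text{where}\quad
\theta=\sum_{j'\ge j:\,(k,j')\in P}\xi_{kj'}4^{j-j'}\quad\text{and}\quad|\theta-\xi_{kj}|\le\frac13.
\end{equation}
In particular, $|\ip{u}{f(b)}|\le\varepsilon/2\le B$.

\emph{One block.}
Number the rounds of the block from $1$, and let $Z_0=0$.
In round $t$, offer $\{0,f(b_t)\}$ with $b_t=Z_{t-1}/(2\sqrt N)$.
Let $\varpi_t$ be the probability that the learner recommends $f(b_t)$ when run on the sequence built so far.
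If $\varpi_t\le1/2$, set $x_t=f(b_t)$ and $c_t=1-\varpi_t$.
Otherwise, set $x_t=0$ and $c_t=-\varpi_t$.
Then $\mathbb E(x_t-\hat x_t)=c_tf(b_t)$ and $1/2\le|c_t|\le1$.
Put $Z_t=Z_{t-1}+c_t$, and end the block as soon as $|Z_t|\ge\sqrt N$ or $t=N$.
Thus $|b_t|\le1/2$ throughout, and the final value $Z$ satisfies $|Z|\le\sqrt N+1\le2\sqrt N$.
Choose $\xi_{kj}$ so that $\xi_{kj}Z=|Z|$.
The construction uses only probabilities, so the instance does not depend on the learner's random choices.

Since $2\sum_tc_tZ_{t-1}=Z^2-\sum_tc_t^2$ and $\theta Z\ge\frac23|Z|$, we have
\[
\sum_tc_t(\theta-b_t)=\theta Z-\frac{Z^2-\sum_tc_t^2}{4\sqrt N}\ge\frac{|Z|}6+\frac{\sum_tc_t^2}{4\sqrt N}\ge\frac{\sqrt N}{16}.
\]
The last step holds under either stopping condition.
By \eqref{eq:thr}, the block has expected regret at least $\varepsilon\sqrt N/128$.

If $N\ge2$, the user's suboptimality in the block is at most $N\varepsilon/2\le(N-1)\varepsilon$.
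If $N=1$, then $b_1=0$ and $\theta$ has the sign of $c_1$, so the user's action is optimal.
Summing over the blocks completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All residuals lie in $\GG$, so Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, fix a pivot sequence $p$, with greedy vectors $f_1,f_2,\dots\in\GG$, and fix $n\le T$.
Let $N=\lfloor\min\{T/n,\,1+\Delta/\rho_n\}\rfloor\ge1$.
Each $i\le n$ corresponds to a pair $(k,j)$ with $\ell_i=4^{-j}p_k$.
Give it the weight $\varepsilon_i=\min\{B,\ell_i^2/\rho_n\}$; if $p$ is empty, there are no pairs.
By \eqref{eq:rho},
\begin{equation}\label{eq:weights}
\sum_i\varepsilon_i=\rho_n-B\qquad\text{and}\qquad\sum_i\frac{\varepsilon_i^2}{\ell_i^2}\le\sum_i\frac{\varepsilon_i}{\rho_n}\le1.
\end{equation}
Write $\rho_n=B+E_1+E_2$, where $E_1$ is the total weight of the pairs with $k=1$.
We can apply Lemma~\ref{lem:hard} in three ways.
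\begin{itemize}[leftmargin=*,nosep]
\item Use the vectors $f_2,f_3,\dots$, with $e_0=f_1/\|f_1\|$ and all $o_k=f_1$. The heights are $p_2,p_3,\dots$, and the pairs with $k\ge2$ give $E=E_2$.
\item Let $f,o\in\GG$ be orthogonal vectors of norm $\kappa X$, and let $e_0=o/\|o\|$. The single height is $\kappa X\ge\kappa p_1$. The pairs with $k=1$, with weights $\kappa\varepsilon_i$, give $E=\kappa E_1$.
\item Use the same $f$, $o$, and $e_0$, with the single pair $(1,0)$ and weight $\kappa B$. This gives $E=\kappa B$.
\end{itemize}
In each case the action differences lie in $\GG$, by convexity and symmetry.
Also, $N|P|\le Nn\le T$ and $(N-1)E\le(N-1)\rho_n\le\Delta$.
One of the three has $E\ge\kappa\rho_n/3$, so $V_T(\GG,B,\Delta)\ge\kappa\rho_n\sqrt N/384$.
Rounding down changed $N$ by a factor of at most $2$, and $384\sqrt2<550$.
\end{proof}

\textbf{The payoff range must be known.\;}
In a fixed dimension, Theorem~\ref{thm:main} gives a bound $\varphi(B)+O(\Delta_T(u))$ in which $\varphi(B)\to0$ as $B\to0$; see Corollary~\ref{cor}.
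Without $B$ as an input, no such bound is possible for a learner of our kind.
The proof is in Appendix~\ref{app:B}.

\begin{proposition}\label{prop:B}
Let $C\ge0$, and let $\varphi\colon(0,1]\to[0,\infty)$ satisfy $\varphi(B)\to0$ as $B\to0$.
Consider a deterministic learner in $\R^2$ that fixes $\hat w_t$ before seeing $\X_t$, with ties in the recommendation broken adversarially.
It cannot guarantee $R_T(u)\le\varphi(B)+C\Delta_T(u)$ simultaneously for all $T$, all $B\in(0,1]$, and all instances with payoff range at most $B$ and diameter at most $\sqrt2$.
\end{proposition}

\section{Application to contextual models}\label{sec:models}
We consider the three models of \cite[Section~5]{Sa}.
In each, the base action sets lie in $\R^{d_1}$, with $d_1\ge2$, and have diameter at most $X$.
In the \emph{non-contextual} model, the base actions are used directly, and we put $d=d_1$.
In the \emph{linear contextual} model, a context $z$ in the unit ball of $\R^{d_2}$, with $d_2\ge2$, lifts $x$ to $xz^\top$, and we put $d=d_1d_2$.
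In the \emph{kernelized} model, a context $z$ lifts $x$ to $\mathsf k(\cdot,z)x$ in the reproducing kernel Hilbert space (RKHS) of the kernel $\mathsf k\,\Id_{d_1}$.

\begin{corollary}[Instantiated minimax rates]\label{cor}
Let $B\le X$ and $0\le\Delta\le BT$.
The minimax regret has the following orders, and Algorithm~\ref{alg} attains each of them.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Non-contextual and linear contextual.} With universal constants, it is
\[
\Theta\Bigl(\min\bigl\{BT,\ X\sqrt T,\ \rho+\sqrt{\rho\Delta}\bigr\}\Bigr),
\qquad\text{where}\quad\rho=Bd\log\Bigl(1+\frac{X}{B\sqrt d}\Bigr).
\]
\item \textbf{Kernelized contextual.}
Let $X=1$, and let $\mathsf k$ be a Mat\'ern kernel of smoothness $\nu$ on $[0,1]^{d_2}$, $d_2\ge1$, with $\mathsf k(z,z)=1$.
Put $\gamma=\nu/d_2$.
With constants depending on $\mathsf k$, $d_1$, and $d_2$, it is
\begin{align*}
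&\Theta\bigl(\min\{BT,\ \rho+\sqrt{\rho\Delta}\}\bigr),\quad\text{where }\rho=B^{(2\gamma-1)/(2\gamma+1)}, &&\text{if }\gamma>1/2,\\
&\Theta\bigl(T^{1/2-\gamma}+\sqrt T\,(\Delta/T)^{2\gamma/(2\gamma+1)}\bigr), &&\text{if }\gamma<1/2\text{ and }B=1.
\end{align*}
\end{enumerate}
\end{corollary}

The derivations are in Appendix~\ref{app:cor}.
For comparison, take $B=1$ and insert the usual Mat\'ern estimate $H_T(\lambda)\approx(T/\lambda)^{1/(2\gamma+1)}$ (see, e.g., \cite{VKP}) into \cite[Theorem~2]{Sa}.
Even with the best $\lambda$, and ignoring logarithms, this gives
\[
T^{1/(2\gamma+2)}+\sqrt T\,(\Delta/T)^{\gamma/(2\gamma+1)}.
\]
For $\gamma>1/2$, the minimax regret is instead $\Theta(1+\sqrt\Delta)$.
For $\gamma<1/2$, the first term improves polynomially, and the exponent of the average suboptimality $\Delta/T$ doubles.

\section{Implementation and computational considerations}\label{sec:impl}
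Algorithm~\ref{alg} makes one linear-optimization call per round.
We count the remaining work in exact real operations, including $\exp$, $\log$, and square roots.

Let $v^\circ$ be $v$ with the free coefficients set to zero.
By the optimality conditions in Lemma~\ref{lem:feed}, the target of a pass of \textsc{Settle} is $\alpha_i^\ast=\eta\ip{a_i}{w^\ast}/s_i$, where $w^\ast=-M^{-1}v^\circ$.
So it suffices to maintain $M^{-1}$ in each layer, together with $W(m)^{-1}$.
Creating an index, removing it from $I$, and storing a residual are rank-one changes.
Every pass except the last of a call removes an index from $I$.
Hence a layer needs $O(T)$ passes and rank-one updates over $T$ rounds.
It rebuilds $M^{-1}$ when $h_j$ doubles, which happens $O(\log T)$ times because $h_j\le2T$.
There are $O(\log T)$ layers.

\textbf{Finite-dimensional models.\;}
A pass costs $O(d^2+Td)$ and a rebuild costs $O(Td^2)$.
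The average work per round is therefore $O((Td+d^2\log T)\log T)$.

\textbf{Kernelized contextual model.\;}
Each inverse is a multiple of $\Id$ plus an operator represented by a $t\times t$ matrix over the residuals.
A pass or a rank-one update costs $O(T^2)$, and a rebuild costs $O(T^3)$.
The total is $O(T^3\log^2T)$ operations and $O(T^2)$ inner products, compared with $O(T^3)$ operations for CoRectron.

\section{Conclusion}
The minimax regret of contextual recommendation with bounded payoffs is governed by the rate \eqref{eq:rate}, and one projection-free algorithm attains it given only $B$.
This improves the log-determinant bound of \cite{Sa}.
In Euclidean space, it recovers the bound of \cite{Sc} and improves its order whenever $B=o(X/\sqrt d)$.

Some limitations remain.
Our constants are large, and in $\R^d$ the algorithm is slower than the $O(d^2)$-per-round methods of \cite{Sa,Zhou}.
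For $\Delta>0$, our bound is optimal in the worst case over each class in Theorem~\ref{thm:lower}, but we do not claim that it is smaller than the second-order bound of \cite{Sa} on every individual residual sequence.
Finally, the algorithm needs an exact linear-optimization oracle.

\appendix
\section{Proof of Lemma~\ref{lem:rho}}\label{app:rho}
Let $\psi_n(x)=B+\sum_{i\le n}\min\{B,\ell_i^2/x\}$.
This function is continuous and nonincreasing, with values in $[B,B(n+1)]$.
So it has a unique fixed point $\rho_n$, and $\psi_n(x)\le x$ implies $\rho_n\le x$.

(a) The function $\psi_n$ is nondecreasing in $n$ and in each $\ell_i$, which gives both monotonicity claims.
Since $\psi_{n+1}(\rho_n+B)\le\rho_n+B$, we have $\rho_{n+1}\le\rho_n+B\le2\rho_n$.
After $p$ is multiplied by $c\ge1$, the new function takes a value of at most $c\rho_n$ at the point $c\rho_n$.

(b) Multiplying \eqref{eq:rho} by $\rho_n$ gives
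\begin{equation}\label{eq:sq}
\rho_n^2=B\rho_n+\sum_{i\le n}\min\{B\rho_n,\ell_i^2\}.
\end{equation}
Hence $k\min\{B\rho_n,\ell_k^2\}\le\rho_n^2\le B(k+1)\rho_n+\sum_{k<i\le n}\ell_i^2$, and both bounds follow.

(c) The determinant $\det(\Id_T+\lambda^{-1}K_T)$ is the sum of all principal minors of $\lambda^{-1}K_T$, and these are nonnegative.
The Gram determinant of any subset of the greedy vectors is at least the product of the corresponding $p_k^2$.
Summing over these subsets gives $\prod_k(1+p_k^2/\lambda)$, so $J_T(\lambda)\le H_T(\lambda)$.

The function $x\mapsto2\log\frac{1+x}{1+x/16}$ is concave and increasing, vanishes at $0$, and exceeds $1$ at $x=1$.
So it is at least $\min\{1,x\}$.
Telescoping over $j$ for each pivot gives $\sum_i\min\{1,\ell_i^2/\lambda\}\le2J_T(\lambda)$.
Also, $\min\{B\rho_n,\ell_i^2\}\le(B\rho_n+\lambda)\min\{1,\ell_i^2/\lambda\}$.
Thus \eqref{eq:sq} yields $\rho_n^2\le B\rho_n+2(B\rho_n+\lambda)J_T(\lambda)$, and solving this quadratic inequality proves the claim.\qed

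\section{Proof of Corollary~\ref{cor}}\label{app:cor}
We use the following consequence of Lemma~\ref{lem:hard}.
Suppose that a model can realize the action sets of an anchored family whose heights are at least $p_1\ge p_2\ge\cdots$, where $p_1\gtrsim B$.
Then its minimax regret is $\Omega(\RR_T(p,\Delta))$.
To see this, choose $N$ as in the proof of Theorem~\ref{thm:lower}, and use either the weights in \eqref{eq:weights} or the single weight $\min\{B,p_1\}$.
One of these choices has $E\gtrsim\rho_n$.
Below, $\mathbf e_i$ denotes a standard basis vector.

\textbf{Finite-dimensional models.\;}
There are at most $d$ pivots, and each is at most $X$.
By Lemma~\ref{lem:rho}(a), the regret of Algorithm~\ref{alg} is $O(\RR_T(p,\Delta))$, where $p$ consists of $d$ copies of $X$.
For this $p$ and any $d\ge1$, we have $\ell_i=X4^{-\lfloor(i-1)/d\rfloor}$ and $\rho\ge B\log2$.
We claim that
\begin{equation}\label{eq:ball}
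\rho_n\asymp\min\{Bn,\,X\sqrt n,\,\rho\}.
\end{equation}
Lemma~\ref{lem:rho}(b), with $k=n$ and $k=0$, gives the first two upper bounds.
Lemma~\ref{lem:rho}(c) gives the third: take $\lambda=B^2d$ if $X>B\sqrt d$, and let $\lambda\to\infty$ otherwise.

The lower bound also comes from Lemma~\ref{lem:rho}(b).
If $X\le B\sqrt d$, take $k=\min\{n,d\}$.
Otherwise, let $j\ge1$ be the largest integer with $X4^{1-j}\ge B\sqrt{dj}$.
Then $Bdj\asymp\rho$, and $k=\min\{n,dj\}$ satisfies $\ell_k\ge B\sqrt k$, so $\rho_n\ge Bk$.
This proves \eqref{eq:ball}.

By \eqref{eq:ball}, every term of \eqref{eq:rate} is $O(\min\{BT,X\sqrt T,\rho+\sqrt{\rho\Delta}\})$.
For the converse, suppose first that $\min\{BT,X\sqrt T\}\le\rho$.
Then the term $n=T$ has this order.
Otherwise, take $n=\lceil\max\{\rho/B,\rho^2/X^2\}\rceil\le T$.
Then $\rho_n\asymp\rho$ and $\rho_n\sqrt{T/n}\asymp\min\{\sqrt{\rho BT},X\sqrt T\}$.
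Since $BT\ge\max\{\rho,\Delta\}$, we have $\sqrt{\rho BT}\gtrsim\rho+\sqrt{\rho\Delta}$, so this term has the claimed order.

In the non-contextual model, the lower bound now follows from Theorem~\ref{thm:lower}, with $\GG$ the ball of radius $X$ and $\kappa=1$.
In the linear contextual model, for $i<d_1$ and $j<d_2$, put
\[
z_j=\frac{\mathbf e_j+\mathbf e_{d_2}}{\sqrt2},\qquad
f_{ij}=\frac X{\sqrt2}\,\mathbf e_iz_j^\top,\qquad
o_{ij}=X\,\mathbf e_{d_1}z_j^\top,\qquad
e_0=\mathbf e_{d_1}\mathbf e_{d_2}^\top.
\]
This is an anchored family with $(d_1-1)(d_2-1)\ge d/4$ heights, each at least $X/2$.
The vectors $f_{ij}$ and $o_{ij}$ share the context $z_j$, so the model realizes the required action sets.
The factors $1/4$ and $1/2$ change the rate only by a constant.

\textbf{Kernelized contextual model.\;}
Here constants may depend on $\mathsf k$, $d_1$, and $d_2$.
We use three known facts.
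\begin{enumerate}[leftmargin=*,nosep]
\item The RKHS of $\mathsf k$ is the Sobolev space $H^{\nu+d_2/2}([0,1]^{d_2})$, with an equivalent norm \cite[Chapter~10]{Wen}.
\item Every $\mathsf k(\cdot,z)$ lies within $O(n^{-\gamma})$ of the span of the kernel sections at a regular grid of $n$ points. This is the power-function estimate \cite[Chapter~11]{Wen}; see also \cite{SH}.
\item Suppose that, for every $n\ge1$, a compact subset of the unit ball of a Hilbert space lies within $C_0n^{-\gamma}$ of an $n$-dimensional subspace. Then its greedy distances satisfy $p_k\le C_1k^{-\gamma}$, where $C_1$ depends only on $C_0$ and $\gamma$ \cite[Corollary~3.3]{DPW}.
\end{enumerate}
By the second and third facts, the residuals of any run have $p_k=O(k^{-\gamma})$.

For the lower bound, a volume argument gives points $z_1,\dots,z_T$ such that $z_k$ is at distance $\Omega(k^{-1/d_2})$ from its predecessors.
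Take a smooth bump of height $1$, centered at $z_k$, with a radius of this order, that vanishes at those predecessors.
By the first fact and scaling, its RKHS norm is $O(k^\gamma)$.
By the reproducing property, $\mathsf k(\cdot,z_k)$ is therefore at distance $\Omega(k^{-\gamma})$ from the span of the earlier sections.
Let $c=\min_z\mathsf k(z,0)\in(0,1]$, and put
\[
f_k=c\,\mathsf k(\cdot,z_k)\mathbf e_1,\qquad o_k=\mathsf k(\cdot,z_k)\mathbf e_2,\qquad e_0=\mathsf k(\cdot,0)\mathbf e_2.
\]
This is an anchored family with heights $\Omega(k^{-\gamma})$, and $f_k$ and $o_k$ share the context $z_k$.

The minimax regret is thus $\Theta(\RR_T(p,\Delta))$ with $p_k=k^{-\gamma}$ for $k\le T$.
For this sequence, $D(\tau)\le\sum_{j\ge0}(16^j\tau)^{-1/(2\gamma)}=O(\tau^{-1/(2\gamma)})$.
Hence $\ell_i\asymp i^{-\gamma}$ for $i\le T$.

If $\gamma>1/2$, let $n_1=\lceil B^{-2/(2\gamma+1)}\rceil$, so that $Bn_1\asymp\rho$.
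Lemma~\ref{lem:rho}(b), with $k=\min\{n,n_1\}$, gives $\rho_n\asymp B\min\{n,n_1\}$.
Up to a constant, the maximum in \eqref{eq:rate} is then attained at $n=\min\{T,n_1\}$.
Since $\Delta\le BT$, its order is $\min\{BT,\rho+\sqrt{\rho\Delta}\}$.

If $\gamma<1/2$ and $B=1$, Lemma~\ref{lem:rho}(b), with $k=n$ for the lower bound and $k=0$ for the upper bound, gives $\rho_n\asymp n^{1/2-\gamma}$.
Hence
\[
\RR_T(p,\Delta)\asymp T^{1/2-\gamma}+\max_{n\le T}\min\bigl\{\sqrt T\,n^{-\gamma},\ \sqrt\Delta\,n^{1/4-\gamma/2}\bigr\}.
\]
For $\Delta>0$, the two expressions in the minimum cross at $n=(T/\Delta)^{2/(2\gamma+1)}\ge1$, where both equal $\sqrt T(\Delta/T)^{2\gamma/(2\gamma+1)}$.
If the crossing lies beyond $T$, this value and the maximum are both at most $T^{1/2-\gamma}$.
The stated rate follows.\qed

\section{Proof of Proposition~\ref{prop:B}}\label{app:B}
Suppose that such a learner exists, and fix an integer $N>\varphi(1)+C+1$.
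Set $\beta_{N+1}=1$, and choose $\beta_N,\dots,\beta_1>0$ in this order so that
\[
\beta_i\le\beta_{i+1}/2\qquad\text{and}\qquad\varphi(\beta_i)+(2C+2)\beta_i\le\beta_{i+1}/N.
\]
In each round, we choose a vector $f$ with $\ip{\hat w_t}{f}\le0$ and offer $\{0,f\}$.
The learner recommends $0$, and the user takes $f$.
The rounds form phases $i=1,\dots,N$.
In phase $i$, if $f=(1,-\beta_{i+1})$ satisfies $\ip{\hat w_t}{f}\le0$, we use it and end the phase.
Otherwise, we use its negative multiple $(-\beta_i/\beta_{i+1},\,\beta_i)$.
All these vectors have norm at most $\sqrt2$.

Suppose that phase $i$ has had $n$ rounds and has not ended.
For $u=(0,1)$, the sequence so far has payoff range at most $\beta_i$, suboptimality at most $2\beta_i$, and regret at least $(n-2)\beta_i$.
The assumed guarantee gives $n\beta_i\le\beta_{i+1}/N$.
So every phase ends.

Now consider $u=(1,0)$.
By the last inequality, each phase adds at most $1/N$ to the suboptimality and at least $1-1/N$ to the regret.
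After $N$ phases, the payoff range is $1$, the suboptimality is at most $1$, and the regret is at least $N-1>\varphi(1)+C$.
This contradicts the guarantee.\qed

\end{document}
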